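# Marginal Constraints Create Hubs: Optimal Representations of Multi-Marginal Inverse Optimal Transport with Saturating Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform marginal constraints are a standard remedy for hubs, the samples that are near neighbours of almost everything. The Neg-MMIOT-CL objective of Nguyen, Nguyen, Ishwar and Aeron imposes three such constraints, so that each sample serves equally often as anchor, positive and negative. We ask whether its optimal representations are therefore free of hubs. We prove the opposite for every convex, strictly decreasing cost that is bounded below, including the softplus cost proposed with the method. As the number $K$ of balanced classes tends to infinity and the temperature $\tau$ tends to zero, at any relative rate, every minimizer approaches a *consensus*: a single ranking of the data predicts almost all comparisons made by almost all anchors. The minimum loss is $\log K-\log\min\{\log K,1/\tau\}+O(1)$, whereas Neural Collapse has loss $\log K+O(1)$. For softplus at low temperature we determine the minimum up to $o(1)$ and find a transition at entropic regularization $\varepsilon=1$. Below this value, every minimizer places some negatives closer to their anchor than its positives, although the features are unconstrained. Finally, we show that Neural Collapse is already a strict saddle for $K=10$, $\varepsilon=0.5$ and $\tau=0.1$.

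## 1 Introduction

Contrastive learning (CL) arranges data on a sphere so that inner products reflect similarity. A familiar defect of such embeddings is *hubness*: some samples are close to most others and are retrieved whatever the query is [3]. Optimal transport (OT) offers a remedy. A coupling with uniform marginals gives every sample the same total mass, and such couplings are used to suppress hubs in retrieval [4, 5, 6].

Building on the inverse OT view of CL [2], Nguyen, Nguyen, Ishwar and Aeron [1] introduced Neg-MMIOT-CL. This loss compares a three-marginal entropic OT plan with the uniform distribution on anchor-positive-negative triplets. The cost of a triplet is a decreasing function $\psi$ of its similarity margin, and two choices are proposed: $\psi(t)=-t$ and the softplus $\psi(t)=\log(1+e^{-t})$. For the first, [1] proves that Neural Collapse (NC) is globally optimal. For non-affine costs it proves stationarity and leaves global optimality open.

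We ask: *do the three marginal constraints keep hubs out of the optimal representation?* There is good reason to expect so. The classes are exchangeable, and the plain triplet loss with any convex decreasing $\psi$ is minimized by NC [7], which treats all samples alike. We show that the constraints instead create hubs. Our **main contributions** are as follows.

1. For every convex, strictly decreasing $\psi$ that is bounded below, and every $\varepsilon>0$, we find the minimum loss up to $O(1)$. We prove that all near-minimizers approach a consensus ranking as $K\to\infty$ and $\tau\to0$ (Theorem 3.5). NC is then suboptimal by an unbounded amount, so the optimality theorem of [1] does not extend to any of these costs.

2. For softplus we find the constant term of the minimum in closed form (Theorem 3.6).

3. For softplus with $\varepsilon<1$, many classes and low temperature, we prove that every minimizer misorders some training triplets (Theorem 3.7). Even within-class collapse therefore fails.

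4. We give an explicit finite condition under which NC is a strict saddle (Proposition 4.1). The descent direction adds one common bias vector to all features.

**Related work:** Appendix A discusses earlier results and the origins of the techniques we use.

## 2 Hubs in Neg-MMIOT-CL

**Notation:** Let $[N]=\{1,\dots,N\}$, and let $[N]^3_{\ne}$ be the set of triples with distinct entries. Put $x_\pm=\max\{\pm x,0\}$ and $\sigma(t)=1/(1+e^{-t})$. Logarithms are natural, and PMF means probability mass function.

**Problem Setting:** There are $K\ge3$ classes of $b\ge2$ samples each, with labels $y_i\in[K]$, and $N=bK$. A representation is a tuple $Z=(z_1,\dots,z_N)$ of unit vectors in $\mathbb R^d$. Unsupervised CL with two views of each of $K$ instances is the case $b=2$. An *NC configuration* has $z_i=\mu_{y_i}$, where the unit vectors $\mu_l$ have pairwise inner products $-1/(K-1)$.

### 2.1 Neg-MMIOT-CL: review

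For $(i,j,k)\in[N]^3_{\ne}$, the margin and the cost are
$$t_{ijk}=\frac{\langle z_i,z_j\rangle-\langle z_i,z_k\rangle}{\tau},\qquad C_{ijk}=\psi(t_{ijk}).$$
The plan $P^Z$ minimizes $\sum P_{ijk}C_{ijk}+\varepsilon\sum P_{ijk}\log P_{ijk}$ over PMFs on $[N]^3_{\ne}$ with three uniform marginals. The target $\tilde P$ is uniform on the admissible set
$$\mathcal A=\{(i,j,k)\in[N]^3_{\ne}:\ y_i=y_j\ne y_k\},$$
and it also has uniform marginals. The loss of [1] is
$$\mathcal L(Z)=\mathrm{KL}(\tilde P\,\|\,P^Z).$$
It is continuous in $Z$, so it attains its minimum $\mathcal L^*$. We write
$$p=\frac1\varepsilon,\qquad \kappa=\frac{N^3}{|\mathcal A|}=\frac{bK^2}{(b-1)(K-1)}\in[K,3K],\qquad G(Z)=\log\kappa-\mathcal L(Z),$$
and call $G$ the *gain*.

### 2.2 Disagreement: a measure of hubness

Given a linear order $\succ$ on $[N]$, call $(i,j,k)\in[N]^3_{\ne}$ *discordant* if $j\succ k$ but $t_{ijk}\le0$. In particular, ties are discordant. Define
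$$\operatorname{dis}(Z)=\min_{\succ}\frac{\#\{\text{discordant triples}\}}{N(N-1)(N-2)/2},\qquad \operatorname{err}(Z)=\tilde P(t_{ijk}<0).$$
An NC configuration has $\operatorname{dis}=1-O(1/K)$. Any representation with within-class collapse has $\operatorname{err}=0$.

Small disagreement is an extreme form of hubness. Fix $n<N$, and compare the $n$ nearest neighbours of anchor $i$ with the top $n$ samples other than $i$ in the best order. If the first list has $n_i$ entries missing from the second, then $i$ anchors at least $n_i^2$ discordant triples. By Cauchy–Schwarz,
$$\frac1N\sum_i n_i\le N\sqrt{\operatorname{dis}(Z)}.$$
So if $\operatorname{dis}(Z)\to0$, the nearest one percent of the data is essentially the same set for almost every anchor.

### 2.3 Why a ranking can lower the loss

This paragraph is only motivation. Suppose that we add $\tau(h_i+h_j)$ to each similarity, where $h_j$ is a popularity score. Each margin changes by $h_j-h_k$. For affine $\psi$, the marginal constraints absorb this change and the loss stays the same. For softplus and widely spread scores, a triplet with three different labels becomes cheap only if $j$ outranks $k$. But the marginal constraints force $j$ and $k$ to have the same average rank. The plan can therefore use such triplets mainly when $j$ and $k$ have nearly equal rank. A ranking thus removes most of the triplets that compete with $\mathcal A$ for mass.

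## 3 Optimal Representation Geometry for Saturating Costs

We work under the following assumptions. Proofs are in Appendix B.

**A1: Balanced classes and unconstrained features.** As in [1], we minimize over all $Z\in(\mathbb S^{d-1})^N$.

**A2: Saturating cost.** The function $\psi$ is convex, strictly decreasing and bounded below. Adding a constant to $\psi$ does not change $\mathcal L$, so we take $\inf\psi=0$. Softplus and $e^{-t}$ are examples.

**A3: Dimension and temperature.** We assume $d\ge(\log K)^5$ and $0<\tau\le1/2$. For large $K$ this includes the regime $d\ge K-1$ of [1].

In this section $b$, $\psi$ and $\varepsilon$ are fixed, and $K$ is sufficiently large. Implied constants may depend on $b,\psi,\varepsilon$, but never on $K,d,\tau$ or $Z$. Put
$$\lambda=\log K,\qquad \Lambda=\min\{\log K,\,1/\tau\}.$$

We begin with the standard dual description of the plan.

**Lemma 3.1.** *There are $u,v,w\in\mathbb R^N$ such that, on $[N]^3_{\ne}$,*
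$$f_{ijk}:=\log(N^3P^Z_{ijk})=u_i+v_j+w_k-pC_{ijk},\tag{1}$$
*and $G(Z)=\mathbb E_{\tilde P}f$. Moreover, for every $\theta\in\mathbb R^N$,*
$$G(Z)\ge-p\,\mathbb E_{\tilde P}C-\log\Big(N^{-3}\sum_{[N]^3_{\ne}}e^{\theta_k-\theta_j-pC_{ijk}}\Big).\tag{2}$$

**Remarks.** At an NC configuration, the PMF proportional to $e^{-pC}$ has uniform marginals by symmetry. It therefore equals $P^Z$, and (2) is an equality with $\theta=0$. All but a fraction $O(1/K)$ of the margins vanish, so
$$G(Z_{\rm NC})=p\psi(0)-p\psi\Big(\frac{K}{(K-1)\tau}\Big)+O(1/K)=O(1).\tag{3}$$

Since $t_{ikj}=-t_{ijk}$, it is natural to pair the triples $(i,j,k)$ and $(i,k,j)$. The next lemma bounds their combined weight independently of the geometry. Define
$$c_\varepsilon=\begin{cases}\Gamma\big(\frac{p+1}2\big)^2\big/\,\Gamma(p),&\varepsilon<1,\\[2pt] 1,&\varepsilon\ge1.\end{cases}$$

**Lemma 3.2.** *Let $c=c_\varepsilon$ for softplus, and $c=e^{-p\psi(0)}$ for any other $\psi$ satisfying A2. There is a function $g\ge0$ with $g(x)=O(e^{-|x|})$ and $(\int g)^2=2c$ such that, for all real $t$ and $\delta$,*
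$$e^{-\delta-p\psi(t)}+e^{\delta-p\psi(-t)}\ \ge\ \phi(\delta):=\int_{\mathbb R}g(x)g(x+\delta)\,dx .$$
*For softplus with $\varepsilon<1$, equality holds at $t=2\delta/(p-1)$.*

**Remarks.** We will take $\delta=\theta_j-\theta_k$ with $\theta=(w-v)/2$. The equality case then asks every anchor to score sample $j$ by the same multiple of $\theta_j$. This vector $\theta$ defines the consensus order. Note that $c\le1$, by log-convexity of $\Gamma$ in the softplus case.

The main step bounds the gain of every representation and describes those that come close to the bound. It holds in every dimension.

**Lemma 3.3.** *There is a constant $c_0\ge1$ with the following property. Put*
$$B=\log\min\{\lambda/c,\ c_0/\tau\},\qquad E(Z)=(B-G(Z))_++\lambda^{-1/3}\log\lambda .$$
*Then every $Z$ satisfies:*

*(a)* $G(Z)\le B+O(\lambda^{-1/3}\log\lambda)$.

*(b)* $\operatorname{dis}(Z)=O\big(E(Z)/B+e^{-B/2}\big)$ *and* $\operatorname{err}(Z)=O(E(Z))$.

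*(c)* $G(Z)\le\log(\lambda/c)+O\big((\sqrt{\operatorname{err}(Z)}+1/\lambda)\log\lambda\big)$.

A matching construction places the classes at equally spaced heights near one pole of the sphere. Let $M(\gamma)=\int_{\mathbb R}e^{-\gamma t-p\psi(t)}dt$.

**Lemma 3.4.** *Fix $\gamma>0$ with $M(2\gamma)<\infty$. Suppose that $\eta\in[0,1/2]$ and $\ell>0$ satisfy $(1-\eta)\ell\le\lambda-3\log\lambda$ and $\tau\ell\le\gamma/4$. Then some $Z$ has*
$$G(Z)\ge\log\frac{\ell}{\gamma M(\gamma)}-p\,\mathbb E_{\tilde P}C-O(\tau\ell+1/\lambda).$$
*For this $Z$, $\mathbb E_{\tilde P}C=O(1)$ if $\eta=0$, and $\mathbb E_{\tilde P}C=O\big((1+\eta\ell)^3/\ell^2\big)$ if $\psi$ is softplus. The constants and the threshold for $K$ may also depend on $\gamma$.*

These lemmas answer our question.

**Theorem 3.5 (consensus).** *Under A1–A3:*

1. $\mathcal L^*=\log K-\log\Lambda+O(1)$.
2. *For every $D\ge0$, every $Z$ with $\mathcal L(Z)\le\mathcal L^*+D$ has $\operatorname{dis}(Z)=O\big((1+D)/\log\Lambda\big)$.*

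*In particular, if $K\to\infty$ and $\tau\to0$, then $\operatorname{dis}\to0$ for all global minimizers. If also $d\ge K-1$, then $\mathcal L(Z_{\rm NC})-\mathcal L^*\to\infty$.*

**Remarks.** The constraints on the positive and negative marginals cause this effect. If only the anchor marginal is constrained, the plan is $e^{-pC_{ijk}}/(N\sum_{j',k'}e^{-pC_{ij'k'}})$. The sum is at least $\binom{N-1}2e^{-p\psi(0)}$, so the gain is bounded above uniformly. For softplus with $\varepsilon\le1$, the inequality $\sigma^p+(1-\sigma)^p\ge2^{1-p}$ gives the bound $p\log2+O(1/K)$. By (3), NC attains this bound asymptotically.

For softplus, the upper and lower bounds also agree in the constant term.

**Theorem 3.6 (sharp value).** *Assume A1 and A3, and let $\psi$ be softplus. If $K\to\infty$ and $\tau\log K\to0$, then*
$$\mathcal L^*=\log\Big(\frac{b}{b-1}\cdot\frac{c_\varepsilon K}{\log K}\Big)+o(1),$$
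*and all global minimizers satisfy $\operatorname{dis}\to0$ and $\operatorname{err}\to0$.*

To leading order, then, each anchor ranks its own class first and everything else in one common order. At the next order, popularity sometimes overrides the labels.

**Theorem 3.7 (misordered triplets).** *Assume A1 and A3. Let $\psi$ be softplus, $\varepsilon<1$ and $\tau\le(\log K)^{-2}$. There is a constant $c_1>0$ such that, for all large $K$, every global minimizer satisfies*
$$\operatorname{err}(Z)\ge\frac{c_1}{\log K\,(\log\log K)^2}\qquad\text{and}\qquad\operatorname{dis}(Z)=O\big((\log K)^{-1/3}\big).$$
*In particular, no global minimizer has within-class collapse.*

**Remarks.** The theorem holds however large $d$ is, so the errors are not due to a lack of capacity. When $b=2$, at least $N\operatorname{err}(Z)$ samples have a nearest neighbour that comes from a different instance.

## 4 Instability with few classes

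The gain $\log\log K$ grows slowly, but the instability behind it appears for small $K$. Recall that NC is stationary by [1, Proposition 3.5].

**Proposition 4.1.** *Let $\psi$ be softplus, $K\ge3$ and $d\ge K-1$. Suppose that*
$$\frac{b}{b-1}(K-2)>(p-1)2^p .$$
*For all sufficiently small $\tau$, NC is a strict saddle. More precisely, for any nonzero $h\in\operatorname{span}\{\mu_l\}$, the curve*
$$z_i(r)=\frac{\mu_{y_i}+rh}{\|\mu_{y_i}+rh\|}$$
*satisfies $\mathcal L(Z(r))\le\mathcal L(Z(0))-c_2r^2$ for some $c_2>0$ and all small $r$. If $\varepsilon=1/2$ and $10\le K\le50$, this holds for every $\tau\le0.1$ and every $b\ge2$.*

**Remarks.** For $\varepsilon\ge1$ the condition holds for every $K\ge3$. The synthetic softplus experiments in [1] use $\varepsilon=1/2$ and $K\in\{10,20,50\}$, and the vision experiments there use $\tau=0.1$. The temperature of the synthetic runs is not reported, so we claim no conflict with the approximate collapse observed in them.

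## 5 Conclusion

With a saturating cost, the marginal constraints of Neg-MMIOT-CL reward a global popularity ranking, although nothing in the data distinguishes one class from another. With many classes and low temperature, every near-optimal representation adopts such a ranking. The affine and softplus costs of [1] therefore have very different optimal geometries, and this is a reason to prefer the affine cost.

Our results concern the exact transport plan and a fixed class size. The rates in Section 3 are slow, and we have not optimized the exponent in A3. We report no experiments. Whether gradient training with finitely many Sinkhorn iterations reaches a consensus remains open.

## Appendix A: Related work and further discussion

1. **Optimal geometry of CL.** NC was identified in [9] and proved optimal for supervised CL in [10]. Theorem 2 of [7] covers all convex monotone losses of the margins, including the plain triplet loss $\mathbb E_{\tilde P}C$. With imbalanced classes the class means need not be equiangular, but within-class collapse persists [8, 11]. For the loss studied here, both properties fail with balanced classes.

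2. **Inverse OT for CL.** The two-marginal formulation is due to [2]. The closest work to ours is [1], which supplies the objective, the affine optimality theorem and the stationarity of NC. Its symmetrization argument uses convexity of the set of realizable cost tensors, which it proves for affine $\psi$. Theorem 3.5 shows that this restriction cannot simply be removed.

3. **Hubs and Sinkhorn normalization.** The works [4, 5, 6] use uniform marginals to equalize retrieval probabilities, and [4, 5] interpret the dual potentials as per-sample bias or hubness corrections. Our vector $\theta$ plays a similar role. Here, however, the representation is optimized through the constrained plan, and it benefits from making these corrections large.

**Origins of the techniques.** Inequality (2) is an instance of Csiszár's Pythagorean identity [12]. Optimizing one pair at a time, and noticing that the optima fit one scoring function, is familiar from scheduling [13] and pairwise ranking [14]. Step 2 of Appendix B.3 uses a smoothing and Cauchy–Schwarz argument of the kind found in [15].

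## Appendix B: Proofs of theoretical results

### B.1 Proof of Lemma 3.1

The uniform PMF on $[N]^3_{\ne}$ is feasible, and $x\log x$ has slope $-\infty$ at $0$. Hence $P^Z$ is positive on $[N]^3_{\ne}$, and Lagrange multipliers give (1). Also $\mathcal L=-\log|\mathcal A|-\mathbb E_{\tilde P}\log P^Z=\log\kappa-\mathbb E_{\tilde P}f$.

Let $Q$ be the PMF proportional to $e^{\theta_k-\theta_j-pC_{ijk}}$. Then $\log(P^Z/Q)$ is a sum of functions of one index. Since $\tilde P$ and $P^Z$ have the same marginals,
$$\mathrm{KL}(\tilde P\|Q)-\mathrm{KL}(\tilde P\|P^Z)=\mathbb E_{\tilde P}\log\frac{P^Z}Q=\mathbb E_{P^Z}\log\frac{P^Z}Q\ge0 .$$
Expanding $\mathrm{KL}(\tilde P\|Q)$ and using $\mathbb E_{\tilde P}(\theta_k-\theta_j)=0$ gives (2). ∎

### B.2 Proof of Lemma 3.2

The function $g(x)=\sqrt{2c}\,e^{-x}\mathbf 1(x>0)$ has $(\int g)^2=2c$ and $\phi(\delta)=ce^{-|\delta|}$. One of $\pm t$ is nonnegative, so this choice works for general $\psi$ with $c=e^{-p\psi(0)}$.

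For softplus, the left side is $e^{-\delta}\sigma^p+e^{\delta}(1-\sigma)^p$ with $\sigma=\sigma(t)$. If $p\le1$, this is at least $e^{-|\delta|}$, so the same $g$ works with $c=1$.

Now let $p>1$ and $r=p-1$. Hölder's inequality gives
$$1=\sigma+(1-\sigma)\le\big(e^{-\delta}\sigma^p+e^\delta(1-\sigma)^p\big)^{1/p}\big(e^{\delta/r}+e^{-\delta/r}\big)^{r/p},$$
with equality at $t=2\delta/r$. So the left side is at least $(2\cosh(\delta/r))^{-r}$. Take
$$g(x)=\sqrt{2/\Gamma(p)}\,\exp\big(x-e^{2x/r}\big).$$
The substitution $y=e^{2x/r}$ yields
$$\phi(\delta)=\frac{2}{\Gamma(p)}\cdot\frac r2\cdot\frac{e^\delta\,\Gamma(r)}{(1+e^{2\delta/r})^{r}}=\big(2\cosh(\delta/r)\big)^{-r},\qquad \int g=\sqrt{\frac2{\Gamma(p)}}\;\frac r2\,\Gamma\Big(\frac r2\Big)=\sqrt{2c_\varepsilon}.\qquad∎$$

### B.3 Proof of Lemma 3.3

Since $B\ge\log\Lambda\ge\log2$, all claims are trivial if $G:=G(Z)<0$. Assume $G\ge0$.

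In (1), normalize the potentials so that $\max_iu_i=u_{i_0}=0$. Put $s=(v+w)/2$ and $\theta=(w-v)/2$. Then
$$f_{ijk}=u_i+s_j+s_k+\theta_k-\theta_j-pC_{ijk}\ \le\ v_j+w_k .$$
Let $\bar\lambda=\lambda+3\log\lambda$. Since $\mathbb E_{\tilde P}e^f=\kappa P^Z(\mathcal A)\le3K$, we have
$$\tilde P(f>\bar\lambda)\le3\lambda^{-3},\qquad \mathbb E_{\tilde P}(f-\bar\lambda)_+\le3\lambda^{-3}.\tag{B.1}$$
The marginal constraint at anchor $i_0$ reads
$$\sum_{j,k:\ (i_0,j,k)\in[N]^3_{\ne}}e^{v_j+w_k-pC_{i_0jk}}=N^2.\tag{B.2}$$
For each unordered pair $\{j,k\}$ in this sum, one of the two costs is at most $\psi(0)$. Consequently, for any $S\subseteq[N]$ and $x\in\mathbb R$,
$$v_j+w_k\ge x\ \text{ for all distinct }j,k\in S\quad\Longrightarrow\quad|S|\le2+O(Ne^{-x/2}).\tag{B.3}$$

**Step 1: discarding samples with large $s$.** Let $V$ and $W$ be the $\lceil N/4\rceil$-th smallest entries of $v$ and $w$. By adding a constant to $v$ and subtracting it from $w$, we may assume $V=W$. At least $N/2$ samples have $\min\{v_j,w_j\}\ge V$. So (B.3) gives $V\le V_0$ for a constant $V_0$.

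Since $G\ge0$, (B.1) gives $\mathbb E_{\tilde P}f_-\le\mathbb E_{\tilde P}f_+\le2\lambda$. Under $\tilde P$, conditionally on $j$, the event $w_k\le V$ has probability at least $(N/4-b)/(N-b)\ge1/5$. On this event $f_{ijk}\le v_j+V_0$. Hence
$$\frac1N\sum_j(v_j+V_0)_-\le10\lambda,$$
and the same holds for $w$. Thus only $O(N\lambda^{-2})$ samples have $\min\{v_j,w_j\}<-\lambda^3$.

Among the other samples, those with $v_j>2\lambda^3$ satisfy the hypothesis of (B.3) with $x=\lambda^3$, so there are $O(1)$ of them. The same is true for $w_j>2\lambda^3$. All remaining samples have $|\theta_j|\le2\lambda^3$. Those with $s_j>6\log\lambda$ and $\theta_j$ in a given unit interval satisfy the hypothesis with $x=12\log\lambda-1$. There are $O(N\lambda^{-6})$ of them per interval, and $O(N\lambda^{-3})$ in total.

We conclude that $O(N\lambda^{-2})$ samples have $s_j>6\log\lambda$. Delete their classes and the class of $i_0$, and let $R$ be the set of remaining samples. As $b$ is fixed,
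$$|R|=N(1-O(\lambda^{-2})),\qquad s\le6\log\lambda\ \text{ on }R.$$
Let $\mathbb P_R$ and $\mathbb E_R$ refer to $\tilde P$ conditioned on $R^3$. This distribution has uniform marginals on $R$. By (B.1), triples outside $R^3$ contribute at most $O(1/\lambda)$ to $\mathbb E_{\tilde P}f$. Since $G\ge0$, it follows that
$$G-O(1/\lambda)\le\mathbb E_Rf=\frac1{|R|}\sum_{j\in R}(u_j+2s_j)-p\,\mathbb E_RC.\tag{B.4}$$

**Step 2: two mass bounds.** For $S\subseteq R$ let $m(S)=|R|^{-1}\sum_{j\in S}e^{s_j}$. We claim that if the values of $\theta$ on $S$ lie in an interval of length $\ell$, then
$$m(S)^2\le\big(1+O(1/\lambda)\big)\frac{\ell+2\log\lambda}{c}.\tag{B.5}$$
Pair $(j,k)$ with $(k,j)$ in (B.2) and apply Lemma 3.2. This gives
$$\sum_{j,k\in S,\ j\ne k}e^{s_j+s_k}\phi(\theta_j-\theta_k)\le2N^2 .$$
The missing diagonal terms total $O(N\lambda^{12})$. So the function $H(x)=|R|^{-1}\sum_{j\in S}e^{s_j}g(x-\theta_j)$ satisfies $\int H^2\le2+O(1/\lambda)$. Extend the interval by $\log\lambda$ on each side. The integral of $H$ over the extended interval is at least $m(S)(\sqrt{2c}-O(1/\lambda))$. Cauchy–Schwarz now gives (B.5).

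This argument used only the upper bound in (B.2) and the upper bound on $s$. It therefore remains valid if $v$ is replaced by any $v'\le v$, with $s$, $\theta$ and $m$ redefined accordingly.

For the second bound, split $R$ into at most $3/\tau$ groups $S_n$ according to the integer part of $\langle z_{i_0},z_j\rangle/\tau$. Within a group $|t_{i_0jk}|\le1$, so each unordered pair contributes at least $2e^{-p\psi(-1)}e^{s_j+s_k}$ to (B.2). Adding the diagonal terms as before gives $\sum_nm(S_n)^2=O(1)$. By Cauchy–Schwarz, for a constant $c_0\ge1$,
$$m(R)^2\le c_0/\tau.\tag{B.6}$$

**Step 3: the range of $\theta$.** Let $Y_{ijk}=f_{ijk}-\theta_k+\theta_j$. On $R^3$ we have $Y\le12\log\lambda$, while $\mathbb E_RY=\mathbb E_Rf\ge-O(1/\lambda)$. Hence $\mathbb E_RY_-=O(\log\lambda)$. Together with (B.1), this gives
$$\mathbb E_R(\theta_k-\theta_j-\bar\lambda)_+\le\mathbb E_R(f-\bar\lambda)_++\mathbb E_RY_-=O(\log\lambda).$$
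Put $q=\lambda^{-1/3}$. Sort $R$ by increasing $\theta$. Let $R_-$ and $R_+$ consist of the first and last $\lceil q|R|\rceil$ samples, and let $S$ be the rest. Under $\mathbb P_R$, the pair $(j,k)$ is uniform on pairs with different labels, so $\mathbb P_R(j\in R_-,\,k\in R_+)\ge q^2/2$. The variation of $\theta$ on $S$ is therefore at most
$$\min_{R_+}\theta-\max_{R_-}\theta\le\bar\lambda+O(q^{-2}\log\lambda)=\lambda\big(1+O(q\log\lambda)\big).$$
By (B.5) and (B.6), $m(S)\le e^{B/2}(1+O(q\log\lambda))$.

**Step 4: proof of (a) and (b).** Let $\chi(x)=e^x-1-x\ge0$. For $j\in S$ write
$$s_j-B/2=e^{s_j-B/2}-1-\chi(s_j-B/2),$$
and for $j\in R\setminus S$ use $s_j-B/2\le6\log\lambda$. Summing gives
$$\frac1{|R|}\sum_{j\in R}s_j\le\frac B2-\frac1{|R|}\sum_{j\in S}\chi(s_j-B/2)+O(q\log\lambda).\tag{B.7}$$
Inserting this in (B.4), we obtain
$$p\,\mathbb E_RC+\frac1{|R|}\sum_{j\in R}(-u_j)+\frac2{|R|}\sum_{j\in S}\chi(s_j-B/2)\le B-G+O(q\log\lambda).$$
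All three terms on the left are nonnegative. This proves (a) and shows that each term is $O(E)$, where $E=E(Z)$. A negative margin has cost at least $\psi(0)>0$, so $\operatorname{err}(Z)=O(E+\lambda^{-2})=O(E)$.

Call a sample $j$ *good* if $j\in S$, $u_j\ge-B/4$ and $s_j\ge3B/8$. Since $B\ge\log2$, the function $\chi$ is at least a constant multiple of $B$ on $(-\infty,-B/8]$. By Markov's inequality, the fraction of samples that are not good is $O(E/B+q)$. This is $O(E/B)$, because $B=O(\log\lambda)$.

Choose an order such that $j\succ k$ implies $\theta_j\ge\theta_k$. If $i,j,k$ are good and $(i,j,k)$ is discordant, then $t_{ikj}\ge0$ and
$$f_{ikj}=u_i+s_j+s_k+\theta_j-\theta_k-p\psi(t_{ikj})\ge B/2-p\psi(0).$$
Since $\sum e^f=N^3$, there are $O(N^3e^{-B/2})$ such triples. This proves (b).

**Step 5: proof of (c).** Let $\rho=\operatorname{err}(Z)$, and now put $q=4\sqrt b\,(\sqrt\rho+1/\lambda)$. If $q\ge\lambda^{-1/3}$, then (c) follows from (a), so assume otherwise.

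Fix a permutation $\pi$ of $[N]$ that preserves each class and has no fixed point. Put $v'_j=v_j+u_{\pi(j)}\le v_j$, and define $s'$, $\theta'$ and $m'$ from $v'$ and $w$. By (B.4),
$$G\le\frac2{|R|}\sum_{j\in R}s'_j+O(1/\lambda).\tag{B.8}$$
Let $R_1$ and $R_2$ consist of $\lceil qN\rceil$ samples of $R$ with the largest values of $v'$ and of $w$, respectively. Put $V'=\min_{R_1}v'$ and $W'=\min_{R_2}w$. There are at least $qN(qN-b)\ge q^2N^2/2$ admissible triplets $(\pi(j),j,k)$ with $j\in R_1$ and $k\in R_2$. Since $|\mathcal A|\le bN^2$, their $\tilde P$-mass is at least $q^2/(2b)>\rho+3\lambda^{-3}$. By (B.1), one of them has both $t\ge0$ and $f\le\bar\lambda$. Therefore
$$V'+W'\le\bar\lambda+p\psi(0).$$

Let $S'=R\setminus(R_1\cup R_2)$. If $j\in S'$ and $s'_j\ge-\log\lambda$, then $\theta'_j=s'_j-v'_j=w_j-s'_j$ lies in $[-V'-\log\lambda,\ W'+\log\lambda]$. This interval has length at most $\lambda+O(\log\lambda)$. The other samples of $S'$ contribute at most $1/\lambda$ to $m'(S')$. So (B.5) gives
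$$m'(S')\le\sqrt{\lambda/c}\,\big(1+O(\lambda^{-1}\log\lambda)\big).$$
Repeat the derivation of (B.7) with $s'$, $S'$ and $\log(\lambda/c)$ in place of $s$, $S$ and $B$. It bounds the right side of (B.8) by $\log(\lambda/c)+O(q\log\lambda)$, which proves (c). ∎

### B.4 Proof of Lemma 3.4

**The configuration.** Let $d'=\lfloor(d-1)/2\rfloor$. There are $N$ unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^{d'}$ whose pairwise inner products have absolute value at most
$$\omega=2\sqrt{(\log N)/d'}=O(\lambda^{-2}).$$
Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2N^{-2}$.

Put
$$\alpha=\ell/\gamma,\qquad x_i=y_i/K,\qquad r_i=1-\tau\alpha(2-x_i),\qquad a_i=(1-\eta)\tau\alpha r_i .$$
Since $\tau\alpha\le1/4$, we have $r_i\in[1/2,1]$ and $a_i\le\tau\alpha\le1-r_i^2\le4\tau\alpha$. Define the unit vectors
$$z_i=\Big(r_i,\ \sqrt{a_i}\,\xi_{y_i},\ \sqrt{1-r_i^2-a_i}\;\xi_i\Big)\in\mathbb R^{1+2d'}\subseteq\mathbb R^d .$$
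For $i\ne j$, the inner product $\langle z_i,z_j\rangle$ is within $4\tau\alpha\omega$ of $r_ir_j+a_i\mathbf 1(y_j=y_i)$. Hence $|t_{ijk}-\hat t_{ijk}|\le\delta:=8\alpha\omega$, where
$$\hat t_{ijk}=\alpha r_i\Big[x_j-x_k+(1-\eta)\big(\mathbf 1(y_j=y_i)-\mathbf 1(y_k=y_i)\big)\Big].$$
As $\ell\le2\lambda$, we have $\delta=O(1/\lambda)$.

**The sum in (2).** Take $\theta_j=\ell x_j$. Let $\gamma_i=\gamma/r_i\in[\gamma,2\gamma]$, so that $\gamma_i\alpha r_i=\ell$. The functions $h_i(t)=e^{-\gamma_it-p\psi(t)}$ are log-concave and have integral $M(\gamma_i)$. They are uniformly bounded, because each is at most the sum of the integrable log-concave functions with parameters $\gamma$ and $2\gamma$.

If $(i,j,k)\notin\mathcal A$, then $t_{ijk}\le\alpha r_i(x_j-x_k)+\delta$. Monotonicity of $\psi$ gives
$$e^{\theta_k-\theta_j-pC_{ijk}}\le e^{2\gamma\delta}\,h_i\big(\alpha r_i(x_j-x_k)+\delta\big).$$
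The sum of a nonnegative unimodal function over a grid is at most its integral divided by the spacing, plus its maximum. Here the spacing is $\alpha r_i/K$, and each grid point occurs $b$ times. So the sum of the right side over $k$ is at most
$$Ne^{2\gamma\delta}\big(\gamma_iM(\gamma_i)/\ell+O(1/K)\big).$$

If $(i,j,k)\in\mathcal A$, then $\theta_k-\theta_j=(1-\eta)\ell-\gamma_i\hat t_{ijk}$. The summand is then at most
$$e^{(1-\eta)\ell+2\gamma\delta}\,h_i(\hat t_{ijk}+\delta)=O(K\lambda^{-3}),$$
and there are at most $N^3/K$ such triples.

Finally, $\gamma_i-\gamma=O(\tau\ell)$, and $M$ is convex and finite on $[\gamma,2\gamma]$. So $M(\gamma_i)\le M(\gamma)+O(\tau\ell)$. Altogether,
$$N^{-3}\sum e^{\theta_k-\theta_j-pC_{ijk}}\le\frac{\gamma M(\gamma)}\ell\big(1+O(\tau\ell+1/\lambda)\big),$$
and (2) gives the stated bound on $G(Z)$.

**The target cost.** On $\mathcal A$ put $X=1+x_j-x_k>0$, and let $\beta=1+\eta\alpha$. For large $K$ we have $\delta\le1$, so $t_{ijk}\ge\alpha X/2-\beta$. If $\eta=0$, then $\mathbb E_{\tilde P}C\le\psi(-1)$.

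At most $n$ ordered pairs of labels have $KX=n$, so $\tilde P(X\le x)\le2x^2$. For softplus, $|\psi'(t)|\le\min\{1,e^{-t}\}$, and hence
$$\mathbb E_{\tilde P}C\le\int_0^\infty\tilde P(\alpha X/2\le t)\,|\psi'(t-\beta)|\,dt\le\frac8{\alpha^2}\int_0^\infty t^2\min\{1,e^{\beta-t}\}\,dt=O(\beta^3/\alpha^2).\qquad∎$$

### B.5 Proofs of Theorems 3.5, 3.6 and 3.7

Write $G^*=\log\kappa-\mathcal L^*$.

**Theorem 3.5.** By convexity, $\psi(t)\ge(\psi(0)-\psi(1))|t|$ for $t\le0$. So $M(2\gamma)<\infty$ for $\gamma=p(\psi(0)-\psi(1))/4$. Lemma 3.4 with $\eta=0$ and $\ell=\min\{\lambda/2,\gamma/(4\tau)\}$ gives $G^*\ge\log\Lambda-O(1)$.

Since $\log\Lambda\le B\le\log\Lambda+O(1)$, Lemma 3.3(a) gives the matching upper bound. This proves part 1. If $\mathcal L(Z)\le\mathcal L^*+D$, then $E(Z)\le D+O(1)$, and Lemma 3.3(b) proves part 2. The comparison with NC follows from (3). ∎

**Theorem 3.6.** For softplus and $0<\gamma<p$, the substitution $y=\sigma(t)$ gives
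$$\gamma M(\gamma)=\gamma\int_0^1y^{p-\gamma-1}(1-y)^{\gamma-1}dy=\frac{\Gamma(1+\gamma)\Gamma(p-\gamma)}{\Gamma(p)} .$$
Fix $\gamma<p/2$, and apply Lemma 3.4 with $\eta=0$ and $\ell=\lambda-3\log\lambda$. Since $\tau\lambda\to0$,
$$G^*\ge\log\lambda-\log(\gamma M(\gamma))-o(1).$$
If $p>1$, take $\gamma=(p-1)/2$, for which $\gamma M(\gamma)=c_\varepsilon$. If $p\le1$, let $\gamma\downarrow0$ after $K\to\infty$; then $\gamma M(\gamma)\to1=c_\varepsilon$.

For large $K$ we have $B=\log(\lambda/c_\varepsilon)$, so Lemma 3.3(a) shows that $G^*=\log(\lambda/c_\varepsilon)+o(1)$. The formula for $\mathcal L^*$ follows from $\kappa\sim bK/(b-1)$. Minimizers have $E(Z)\to0$, and Lemma 3.3(b) completes the proof. ∎

**Theorem 3.7.** Apply Lemma 3.4 with
$$\gamma=\frac{p-1}2,\qquad\eta=\eta_0\lambda^{-1/2},\qquad\ell=\frac{\lambda-3\log\lambda}{1-\eta},$$
where $\eta_0\in(0,1]$. Here $\tau\ell=O(1/\lambda)$, so
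$$G^*\ge\log(\lambda/c_\varepsilon)+\eta-O(\eta^3\lambda)-O(\lambda^{-1}\log\lambda),$$
with constants independent of $\eta_0$. Since $\eta^3\lambda=\eta_0^2\eta$, a sufficiently small fixed $\eta_0$ gives, for large $K$,
$$G^*\ge\log(\lambda/c_\varepsilon)+\tfrac12\eta_0\lambda^{-1/2}.$$
By Lemma 3.3(c), every minimizer therefore satisfies
$$\lambda^{-1/2}=O\big((\sqrt{\operatorname{err}(Z)}+1/\lambda)\log\lambda\big),$$
which gives the lower bound on $\operatorname{err}(Z)$. Moreover $G^*\ge B=\log(\lambda/c_\varepsilon)$, so $E(Z)=\lambda^{-1/3}\log\lambda$. Lemma 3.3(b) then gives $\operatorname{dis}(Z)=O(\lambda^{-1/3})$. ∎

### B.6 Proof of Proposition 4.1

Write $\mu_l(r)$ for the vector of class $l$ along the curve, and put
$$\Delta=\frac K{K-1},\qquad x_l=\frac{\Delta\langle h,\mu_l\rangle}\tau,\qquad S_{lm}(r)=\frac{\langle\mu_l(r),\mu_m(r)\rangle}\tau .$$
Dots denote derivatives at $r=0$, and $\operatorname{av}$ denotes the average over ordered tuples of distinct labels. Rescale $h$ so that $\operatorname{av}(x_l-x_m)^2=1$. Since $\sum_l\mu_l=0$ and $\sum_l\langle h,\mu_l\rangle\mu_l=\Delta h$, we get
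$$\sum_lx_l=0,\qquad\operatorname{av}(x_l+x_m)^2=\frac{K-2}K\le1,\qquad\|h\|^2=\frac{(K-1)\tau^2}{2\Delta^3}.$$
From $\dot\mu_l=h-\langle h,\mu_l\rangle\mu_l$ we obtain $\dot S_{lm}=x_l+x_m$ for $l\ne m$, and $\sum_l\dot\mu_l=(K-\Delta)h$. Differentiating $\tau\sum_{l\ne m}S_{lm}=\|\sum_l\mu_l(r)\|^2-K$ twice gives
$$\operatorname{av}\ddot S_{lm}=\frac{2(K-\Delta)^2\|h\|^2}{\tau K(K-1)}\in[0,K\tau].$$

Set
$$\nu=2^{-p}\,\frac{b(K-2)}{b-1},\qquad\gamma=\frac{p\nu}{2(1+\nu)},$$
and apply (2) with $\theta_i=\gamma rx_{y_i}$. This gives $\mathcal L(Z(r))\le F(r):=pT(r)+\log W(r)$, with equality at $r=0$. Here $T=\operatorname{av}\psi(1/\tau-S_{lm})$, and $W=|\mathcal A|^{-1}\sum e^{\theta_k-\theta_j-pC_{ijk}}$ equals
$$\begin{aligned}W={}&\text{const}+\operatorname{av}\big[e^{\gamma r(x_m-x_l)}\sigma(1/\tau-S_{lm})^p\big]+\operatorname{av}\big[e^{\gamma r(x_l-x_m)}\sigma(S_{lm}-1/\tau)^p\big]\\&+2^p\nu\operatorname{av}\big[e^{\gamma r(x_n-x_m)}\sigma(S_{lm}-S_{ln})^p\big].\end{aligned}$$
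The four terms come from triples with $y_j=y_k$, with $y_i=y_j\ne y_k$, with $y_i=y_k\ne y_j$, and with three different labels. As $\sum_lx_l=0$, we have $\dot T=\dot W=0$.

For a constant $a$, the second derivative of $e^{ra-p\psi(t(r))}$ at $0$ is
$$e^{-p\psi}\big[(a-p\psi'\dot t)^2-p\psi''\dot t^2-p\psi'\ddot t\,\big].$$
At $r=0$, the margins in the three averages are $\Delta/\tau$, $-\Delta/\tau$ and $0$. Let $q=e^{-1/\tau}$, which bounds $|\psi'(\Delta/\tau)|$, $\psi''(\Delta/\tau)$ and $\sigma(-\Delta/\tau)$.

In the first two averages the cross terms vanish, because $\operatorname{av}(x_m-x_l)(x_m+x_l)=0$. Using $-1\le\psi'\le0\le\psi''$, their second derivatives are at most
$$\gamma^2+p^2q^2\qquad\text{and}\qquad q^p(\gamma^2+p^2+pK\tau).$$
In the last average $\dot t=x_m-x_n$ and $\operatorname{av}\ddot t=0$. Since $\psi'(0)=-1/2$ and $\psi''(0)=1/4$, the last term of $W$ has second derivative $\nu[(p/2-\gamma)^2-p/4]$.

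Also $\ddot T\le q(1+K\tau)$ and $W(0)\le\kappa\le3K$. Combining these bounds,
$$W(0)\ddot F\le-\frac{p\nu(1+\nu-p)}{4(1+\nu)}+3pKq(1+K\tau)+p^2q^2+q^p(2p^2+pK\tau).$$
The hypothesis says that $\nu>p-1$, so the first term is negative. It does not depend on $\tau$, and the other terms tend to zero with $\tau$. Hence $\dot F=0$ and $\ddot F<0$ for small $\tau$, which proves the first claim.

For $p=2$ and $K\ge10$ we have $\nu\ge2$, so the first term is at most $-1/3$. For $K\le50$ and $\tau\le0.1$, the other terms total at most $1800e^{-10}+22e^{-20}<0.1$. This proves the second claim. ∎
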